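\documentclass{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\SetKwInput{KwData}{Input}

\title{The Quantum Cost of Overfitting:\\ An Exact Computational-Statistical Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

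\begin{abstract}
A quantum algorithm can fit a training set with far fewer queries than there are examples. We determine what such a speed-up implies for generalization, when the $N$ examples are i.i.d.\ and a query may apply any unitary controlled by one example. For any finite-valued statistic of a hypothesis and an example, making its law close to $P$ on fresh data and close to $Q$ on the training set takes, to leading order, $\tau(P,Q)N$ queries, where
\[
\tau(P,Q)=\max_{\varphi\ge0,\ \|\varphi\|_2=1}\ \ip{\varphi}{\sqrt P}^2-\ip{\varphi}{\sqrt Q}^2 .
\]
The lower bound holds for every algorithm, hypothesis class and data distribution. The matching algorithm uses unrestricted hypotheses and a sample without repeated points. In particular, with high probability, a hypothesis that fits the training set after $T\gg\sqrt N$ queries has risk at most $(1+o(1))(T/N)^2$, however many parameters it has, and a perceptron can attain this value. Fitting random binary labels on distinct random points takes $(1+o(1))N/\sqrt2$ queries. We also show that for every concept class, fitting realizable samples with an unrestricted classifier takes $N\sqrt{\varepsilon(N)}$ queries, up to logarithmic factors and an additive $\sqrt N$, where $\varepsilon(N)$ is the optimal classical learning curve.
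\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Queries per training example, to leading order, needed to reach a given outcome on i.i.d.\ data. The lower bounds hold for all distributions. They are attained when points do not repeat and hypotheses are unrestricted.}
\label{tbl}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Outcome & Classical & Quantum (this work)\\
\midrule
Training error $0$, risk $R>0$ & $1$ & $\sqrt R$\\
Random labels from $K$ classes, all fitted & $1$ & $\sqrt{1-1/K}$\\
Training error $\hat R$, risk $R>\hat R$, with $R+\hat R\le1$ & $1-\hat R/R$ & $\sqrt{R(1-\hat R)}-\sqrt{\hat R(1-R)}$\\
Any statistic with training law $Q$ and test law $P$ & $1-\min_{j:P_j>0} Q_j/P_j$ & $\tau(P,Q)$\\
\bottomrule
\end{tabular}
\end{table}

One of the main hopes of quantum machine learning is to train models on data sets that are too large to be read~\cite{biamonte}. Grover's search~\cite{grover} makes this possible for linear classifiers. It finds a misclassified point among $N$ examples with $O(\sqrt N)$ queries, and it leads to training algorithms whose cost grows like $\sqrt N$~\cite{wiebe,li}. These algorithms return a hypothesis that is correct on the whole training set. The quantity of interest, however, is the error on new data.

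Roget, Di Molfetta and Kadri~\cite{roget} raised this issue for quantum perceptrons. They set the complexity of each algorithm beside its expected risk and asked whether speed and good generalization can be had together. The same question arises for every quantum learner. It is most pressing for large models, classical or quantum, since they can fit even random labels and bounds based on their capacity say little~\cite{zhang,gilfuster}. We therefore turn the question around. Does the complexity of a quantum learner, by itself, limit how much it can overfit, and what is the exact limit?

Classically the answer is of little use, because a learner must read essentially all of its data before it can fit them. A quantum learner is different. It touches every example in superposition, and its output can depend on all of them in ways that no subsample explains.

This paper gives the exact limit. Our contributions are the following:
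i) we design an algorithm that produces any prescribed pair $(P,Q)$ of test and training statistics on distinct examples with $\tau(P,Q)N+O(\sqrt N)$ queries;
ii) we prove that no quantum algorithm can improve the leading term, on any i.i.d.\ data, which gives a high-probability generalization bound in terms of the number of queries alone;
iii) we deduce that the largest possible risk of a hypothesis with zero training error is $(1+o(1))(T/N)^2$ when $\sqrt N\ll T\le N$, and we locate the sharp threshold for fitting random labels;
iv) we show that, for every concept class, the quantum cost of improper training on realizable samples and the classical learning curve determine each other, up to logarithmic factors and an additive $\sqrt N$ in the cost.
Table~\ref{tbl} summarizes the first three.

\section{Preliminaries}

We first fix the learning problem and then describe how a quantum algorithm accesses its data.

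\subsection{Learning and generalization}

\paragraph*{Risk}
The training set $S=(z_1,\dots,z_N)$ is drawn i.i.d.\ from a distribution $\cD$ on a set $\cZ$. Examples have finite precision, so $\cZ$ is finite, but no query bound below depends on its size. A learner returns a classical description $h$ of a hypothesis, such as a hyperplane or the parameters of a quantum circuit. For a loss $\ell(h,z)\in[0,1]$, the risk and the training error are
\[
R(h)=\E_{z\sim\cD}\,\ell(h,z),\qquad \hat R(h)=\frac1N\sum_{i=1}^N\ell(h,z_i).
\]

\paragraph*{Statistics}
More generally, a \emph{statistic} is a function $\sigma(h,z)$ with values in $[K]=\{1,\dots,K\}$. It may be the zero-one loss, a cell of the confusion matrix, or a rounded margin. Its \emph{test law} $P_h$ is the law of $\sigma(h,z)$ for $z\sim\cD$. Its \emph{training law} $Q_h$ is the empirical law of $\sigma(h,z_1),\dots,\sigma(h,z_N)$. A learner overfits when these two laws differ.

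If a classical learner reads $T$ examples, the others remain i.i.d.\ and independent of $h$. Hence $Q_h\ge(1-T/N)P_h-o(1)$ coordinatewise. The learner is free to choose the statistic on the examples it has read, and this gives the classical column of Table~\ref{tbl}.

\subsection{Quantum queries}

An algorithm acts on a finite-dimensional space $\cK$, made of an index register $\mathbb C^N$ and a workspace of any size. A \emph{query} is a unitary of the form
\begin{equation}\label{eq:query}
\sum_{i=1}^N\ket{i}\!\bra{i}\otimes U_{i,z_i}.
\end{equation}
The algorithm chooses the unitaries $U_{i,z}$ freely, and they may change from one query to the next. A $T$-query algorithm alternates $T$ queries with unitaries that do not depend on $S$, and then measures $h$. Randomness and intermediate measurements are covered by enlarging the workspace.

This model contains the memory oracle $\ket i\ket b\mapsto\ket i\ket{b\oplus z_i}$ and the preparation of a quantum feature state of $z_i$. It also contains the \emph{mistake oracle} of quantum perceptrons, which multiplies $\ket i\ket w$ by $-1$ when the hyperplane $w$ misclassifies $z_i$. It is closed under inverses and controls. Conversely, two calls to the memory oracle implement any query~\eqref{eq:query}.

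\section{Existing guarantees for quantum learners}

\subsection{Quantum perceptrons}

Wiebe, Kapoor and Svore~\cite{wiebe} find a separator of a sample with margin $\gamma$ using $\tilde O(\sqrt N/\gamma^2)$ queries. They also proposed a search over random hyperplanes. Roget et al.~\cite{roget} combined the two ideas and analysed the risk of the result by a leave-one-out argument. Sun et al.~\cite{sun} later showed that the probability that a random hyperplane separates the data depends on the dimension, so the stated bounds of the last two algorithms do not hold in general. We do not use them. Salmon, Strelchuk and Gur~\cite{salmon} gave nearly tight bounds for realizable PAC learning with access to the circuit that prepares quantum examples. Their question is how fast a good learner can be. Ours is how much any fast learner can overfit.

\subsection{General bounds}

Known generalization bounds for quantum learners depend on the number of trainable gates~\cite{caro}, on information measures~\cite{banchi,carogur}, or on a privacy assumption~\cite{dasgupta}. To use the query count instead, one could try algorithmic stability~\cite{bousquet}. The hybrid argument~\cite{bbbv} shows that replacing a random example moves the final state by $O(T/\sqrt N)$, and Grover's search shows that this is tight. The resulting bound is empty once $T\ge\sqrt N$, which is where training by search begins.

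The closest earlier result of an exact kind is van Dam's oracle interrogation~\cite{vandam}. With $\theta N$ queries, $\theta\le1/2$, it guesses a fraction $1/2+\sqrt{\theta(1-\theta)}$ of $N$ random bits. There the guess for bit $i$ is allowed to depend on the position $i$. A hypothesis is shown an example but not its position in the training set, and we will see that this changes the tradeoff.

\section{The cost of overfitting: an exact tradeoff}

We now state the main results. Both involve the following quantity.

\begin{definition}
For distributions $P,Q$ on $[K]$, let $p=\sqrt P$ and $q=\sqrt Q$ coordinatewise, and set
\[
\tau(P,Q)=\max\left\{\ip{\varphi}{p}^2-\ip{\varphi}{q}^2\ :\ \varphi\in[0,\infty)^K,\ \|\varphi\|=1\right\}.
\]
For $R,\hat R\in[0,1]$ we write $\tau(R,\hat R)$ for the value at $P=(R,1-R)$ and $Q=(\hat R,1-\hat R)$.
\end{definition}

The function $\tau$ is continuous, and it is explicit when $K=2$. Let $R=\sin^2\theta>\hat R=\sin^2\hat\theta$ and $\varphi=(\sin\vartheta,\cos\vartheta)$, with all angles in $[0,\pi/2]$. The objective equals $\sin(\theta-\hat\theta)\sin(2\vartheta-\theta-\hat\theta)$. It is largest at
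\begin{equation}\label{eq:angle}
\vartheta=\min\{\pi/2,\ \pi/4+(\theta+\hat\theta)/2\}\ \ge\ \theta,
\end{equation}
and therefore
\begin{equation}\label{eq:binary}
\tau(R,\hat R)=\begin{cases}\sqrt{R(1-\hat R)}-\sqrt{\hat R(1-R)}&\text{if }R+\hat R\le1,\\[2pt] R-\hat R&\text{otherwise.}\end{cases}
\end{equation}
In both cases $\tau(R,\hat R)\ge\sqrt R-\sqrt{\hat R}$. The first case uses $\sin(\theta-\hat\theta)\ge\sin\theta-\sin\hat\theta$, and the second uses $\sqrt R+\sqrt{\hat R}\ge1$.

\subsection{Algorithm}

The algorithm keeps one register for each point of $\cZ$, in the state $p$. Measuring all of them at once would give a random hypothesis with test law $P$. The goal is to rotate the registers of the $N$ training points towards $q$ without finding out which they are. As in gradient estimation~\cite{jordan}, the data act on a hypothesis held in superposition.

One query per example would do this. To use fewer, we arrange the examples in a chain and send a single wave packet along it. Each example can trap the packet for a while, and a query acts on an example only while the packet is trapped there. The mean delay per example is $\tau(P,Q)$. When some $Q_j$ is much larger than $P_j$, it also pays to mark a fraction of the training points outright. Algorithm~\ref{alg} gives the outline, and the unitaries $J$ and $C_{t,i}$ and the vector $v$ are defined in Appendix~\ref{app:alg}.

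\begin{algorithm}[ht]
\caption{\textsc{Wave-packet learner}}\label{alg}
\KwData{laws $P\ne Q$ with $\tau=\tau(P,Q)$, error $\delta$, queries to $S$}
$W\gets\lceil20(\sqrt{\tau N}+1)/\delta\rceil$, \ $T\gets\lceil\tau N\rceil+W$\;
for each $z\in\cZ$, prepare a register in the state $p$ and a marker qubit in $\ket0$\;
prepare a packet of width $W$ on a tape with cells $0,\dots,T-1$\;
\For{$t=0,\dots,T-1$}{
 apply $C_{t,1},\dots,C_{t,N}$ in this order \tcp*[r]{couple tape cell $t$ to the chain}
 make one query \tcp*[r]{apply $J$ to, or mark, the example holding the packet}
}
measure the register and the marker of each $z$\;
let $h(z)$ be the outcome if $z$ is unmarked, and otherwise draw $h(z)=j$ with probability $\propto Q_j-v_j^2$\;
\Return{$h$}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $P,Q$ be distributions on $[K]$, let $\tau=\tau(P,Q)$ and let $\delta\in(0,1)$. There is an algorithm that makes at most
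\[
\tau N+22(\sqrt{\tau N}+1)/\delta
\]
queries and returns a map $h:\cZ\to[K]$ with the following property. On every sample of $N$ distinct examples, the law of $h$ is within total variation distance $\delta$ of the law under which the values $h(z)$ are independent, with $h(z)\sim Q$ for $z$ in the sample and $h(z)\sim P$ for all other $z$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

Take $\sigma(h,z)=h(z)$ and $\delta=N^{-1/4}$. If every point has mass $o(N^{-2})$ under $\cD$, the examples are distinct with high probability, and $(P_h,Q_h)\to(P,Q)$ in probability after $(\tau+o(1))N$ queries. The algorithm does not need to know $\cD$.

\subsection{Generalization}

Our main theorem says that no algorithm does better, whatever structure the data have. Set
\[
\Delta(\delta)=4\left(\frac{T}{N^2}\right)^{1/3}+2\sqrt{\frac{\ln(1/\delta)}N}.
\]

\begin{theorem}\label{th:gen}
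Let $\cD$ be any distribution, let $\delta\in(0,1)$, and let $h$ be returned by a quantum algorithm that makes $T\ge1$ queries to $S\sim\cD^N$.
\begin{enumerate}
\item[(i)] For every statistic with $K$ values, with probability at least $1-\delta$,
\[
\tau(P_h,Q_h)\le\frac TN+\Delta\!\left(\frac{\delta}{(N+1)^K}\right).
\]
\item[(ii)] For every loss with values in $[0,1]$, with probability at least $1-\delta$, either $R(h)\le\hat R(h)$ or
\[
\tau\big(R(h),\hat R(h)\big)\le\frac TN+\Delta(\delta).
\]
In particular, on this event, $\sqrt{R(h)}\le\sqrt{\hat R(h)}+T/N+\Delta(\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

Together, the two theorems show that $\tau(P,Q)N$ is a sharp threshold. With $(\tau(P,Q)-\eta)N$ queries, for a fixed $\eta>0$, the probability that $(P_h,Q_h)$ falls in a small enough fixed neighbourhood of $(P,Q)$ is $e^{-\Omega(N)}$. The bound also stays sharp when $T=o(N)$, because for fixed $\delta$ we have $\Delta(\delta)=o(T/N)$ as soon as $T/\sqrt N\to\infty$.

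The idea of the proof is as follows. View the examples as $N$ particles, each with state space $L^2(\cD)$. A query acts on one particle, so it can remove at most one particle from any \emph{fixed} mode $f\in L^2(\cD)$. Overfitting means that some mode has been depleted, but that mode is chosen by the algorithm after its queries, and there are too many modes for a union bound. We add a ghost sample and build, from permutations alone, one operator that controls all modes at once. It is a product of resolvents of Jucys--Murphy elements, and each query shifts its parameter by one.

\section{Applications}

\subsection{Computational-statistical trade-off}

We start with learners that fit their training set.

\begin{corollary}\label{cor:interp}
For every distribution and every $T$-query algorithm, $T\ge1$, with probability at least $1-\delta$,
\[
\hat R(h)=0\quad\Longrightarrow\quad R(h)\le\left(\frac TN+\Delta(\delta)\right)^2=O\!\left(\frac{T^2}{N^2}+\frac{\ln(e/\delta)}N\right).
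\]
If $\delta$ is fixed, $T\le N$ and $T/\sqrt N\to\infty$, this bound is $(1+o(1))(T/N)^2$. In the same range, there are a linearly separable distribution and an algorithm with $T$ calls to the controlled mistake oracle that returns, with probability $1-o(1)$, a hyperplane with $\hat R=0$ and $R=(1-o(1))(T/N)^2$.
\end{corollary}

Thus a complexity bound is already a risk bound. For example, any algorithm that finds a separator with $\tilde O(\sqrt N/\gamma)$ queries, the complexity sought in~\cite{roget}, has risk $\tilde O(1/(\gamma^2N))$. It does not matter which separator it returns or how small the margin of that separator is. The square is essential here: a bound $R-\hat R\le T/N$ would only give $\tilde O(1/(\gamma\sqrt N))$.

Read in the other direction, the corollary limits speed-ups on every individual distribution. If a training procedure reaches zero training error and $4\%$ test error, then for large $N$ a quantum algorithm needs about $N/5$ queries to reproduce these two numbers. Random labels are the extreme case.

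\begin{corollary}\label{cor:random}
Fix $K\ge2$ and $\eta>0$, and let the labels be uniform on $[K]$ and independent of the i.i.d.\ inputs. An algorithm with at most $(\sqrt{1-1/K}-\eta)N$ queries returns a classifier that fits all labels with probability $e^{-\Omega(N)}$. If the inputs are distinct, $N\sqrt{1-1/K}+44\sqrt N/\delta$ queries suffice to fit them with probability $1-\delta$.
\end{corollary}

Next we show that query counts account for the optimal learning rate of every class. Let $\cC$ be a set of functions, possibly partial~\cite{alon}, from a finite input set to a finite label set. This includes multiclass problems and halfspaces with a margin. A sample or a distribution is \emph{realizable} if some element of $\cC$ labels all of its points correctly. Let $\varepsilon_\cC(N)$ be the minimax expected zero-one risk, over realizable distributions, of classical learners that read all $N$ examples. Let $T_\cC(N)$ be the least number of queries with which a quantum algorithm returns, on every realizable sample of size $N$ and with probability at least $2/3$, a classifier with zero training error. In both definitions the classifier may lie outside $\cC$.

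\begin{theorem}\label{th:curve}
There are absolute constants $c,C>0$ such that for every class $\cC$ and every $N\ge2$,
\[
c\,N\sqrt{\varepsilon_\cC(N)}\ \le\ T_\cC(N)+\sqrt N\ \le\ C\left(N\sqrt{\varepsilon_\cC(N)}+\sqrt N\right)\ln^2N .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:apps}, which also proves the two corollaries.\end{proof}

\subsection{Quantum noise and side information}

Theorem~\ref{th:gen} applies unchanged under noise that does not depend on the data, such as the bit-flip and depolarizing channels studied in~\cite{roget}. The environment can simply be counted as part of the workspace. Such noise may prevent a learner from fitting its data, but it cannot make a fitted hypothesis violate the bound.

The learner may also receive $b$ qubits of arbitrary information about $S$. Any state of $b$ qubits is at most $2^b$ times the maximally mixed state, so this multiplies the probability of failure by at most $2^b$. Theorem~\ref{th:gen} then holds with $\delta$ replaced by $2^{-b}\delta$ inside $\Delta$. This combines the query bound with Occam's razor~\cite{blumer}.

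\section{Discussion}

Our lower bound is a multiplicative adversary argument in the sense of \v Spalek~\cite{spalek}. Representations of the symmetric group have been used in such arguments before, notably for index erasure~\cite{amrr}, and ghost samples go back to Vapnik and Chervonenkis~\cite{vc}. To our knowledge, the potential of Lemma~\ref{lem:potential} and the formula for $\tau$ are new.

Each link of our chain is a transducer~\cite{by,bjy}, and computing by scattering a wave packet is familiar from~\cite{fgg}. The generic conversion of~\cite{by} to a bounded-error algorithm loses a multiplicative factor. The packet makes the loss additive, which an exact threshold requires. The upper bound in Theorem~\ref{th:curve} combines known tools, namely reweighting in the style of Clarkson~\cite{clarkson} and Hamoudi's sampler~\cite{hamoudi}.

The results have limits. The exact constant refers to queries of the form~\eqref{eq:query}. With only the memory oracle, the lower bounds stand and the algorithm costs twice as much. The second-order term is open: our bounds place the threshold between $\tau N-O(N^{2/3})$ and $\tau N+O(\sqrt N)$ for constant error. All access to the data must be counted, including the construction of a data structure that aggregates many examples. Finally, the results concern the dependence on $N$. They leave room for speed-ups in the dimension or in the number of passes over the data.

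\section{Conclusion}

We determined, to leading order, how many quantum queries it takes to create any given difference between training and test statistics on i.i.d.\ data. A quantum learner that fits $N$ examples with $o(N)$ queries must generalize, and $(T/N)^2$ is the exact rate when $T\gg\sqrt N$. It would be interesting to find the corresponding threshold for dependent data.

\appendix
\section{Proofs}

Inner products are linear in their second argument.

\subsection{Proof of Theorem~\ref{th:alg}}\label{app:alg}

If $P=Q$ no query is needed, so assume $P\ne Q$. We first extract the parameters of the algorithm from the definition of $\tau$.

\begin{lemma}\label{lem:kkt}
Let $\varphi$ attain $\tau=\tau(P,Q)$, and put $\alpha=\ip\varphi p$ and $\beta=\ip\varphi q$. Then $0<\tau\le1$ and $\tau\varphi=(\alpha p-\beta q)_+$. With $r=\beta/\alpha\in[0,1)$, there are a real unit vector $\varphi^\perp$ orthogonal to $\varphi$ and a number $\rho\in[0,1]$ such that
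\[
p=\alpha(\varphi+r\rho\,\varphi^\perp),\qquad v:=\alpha(r\varphi+\rho\,\varphi^\perp)\ \text{ satisfies }\ 0\le v\le q .
\]
If $Q$ is the point mass at $j$ and $P_j>0$, then $v=q$, $\rho=1$ and $\tau=\sqrt{1-P_j}$.
\end{lemma}
\begin{proof}
A coordinate vector with $P_j>Q_j$ shows that $\tau>0$, and $\tau\le1$ is clear. The form $x\mapsto\ip xp^2-\ip xq^2-\tau\|x\|^2$ is nonpositive on the nonnegative orthant and vanishes at $\varphi$. So $\alpha p-\beta q-\tau\varphi\le0$, with equality wherever $\varphi$ is positive. This gives the formula for $\tau\varphi$.

If $\beta=0$, then $\varphi=p$, and we take $\rho=0$ and any $\varphi^\perp$. Otherwise put $v=(\alpha p-\tau\varphi)/\beta=\min(q,\alpha p/\beta)$, so that $0\le v\le q$. Since $\tau=\alpha^2-\beta^2$, we have $\ip\varphi v=\beta$. We can thus write $v=\beta\varphi+\alpha\rho\varphi^\perp$ with $\rho\ge0$, and $p=(\beta v+\tau\varphi)/\alpha$ has the stated form. Moreover $0\le\|p\|^2-\|v\|^2=\alpha^2(1-r^2)(1-\rho^2)$, so $\rho\le1$.

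For a point mass, $\beta=\varphi_j$. This cannot vanish, since that would give $\varphi=p$ and $p_j=0$. Hence $\alpha p_j>\beta q_j$, so $v=q$ and $\rho=1$. Then $\alpha^2(1+r^2)=1$, $\sqrt{P_j}=\ip pq=2r\alpha^2$ and $\tau=\alpha^2(1-r^2)$, which give $\tau^2+P_j=1$.
\end{proof}

Let $J$ be the unitary on $\mathbb C^K$ that sends $\varphi$ to $\varphi^\perp$, sends $\varphi^\perp$ to $-\varphi$, and fixes their orthogonal complement. Write $r'=\sqrt{1-r^2}$ and $\rho'=\sqrt{1-\rho^2}$. Define
\[
u(\zeta)=(1+r\rho\zeta J)^{-1}p,\qquad
\Phi(\zeta)=(r+\rho\zeta J)u(\zeta)\otimes\ket{00}+r'\rho'\zeta\,u(\zeta)\otimes\ket{11}.
\]
These functions are analytic near the closed unit disc because $r\rho<1$. By Lemma~\ref{lem:kkt}, $u(1)=\alpha\varphi$, and the $\ket{00}$ component of $\Phi(1)$ is $v$.

\begin{lemma}\label{lem:delay}
For real $\omega$ the vector $\Phi(e^{\ii\omega})$ has norm one. If $|\omega|\le1/2$, then
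$\big|\ip{\Phi(1)}{\Phi(e^{\ii\omega})}-e^{\ii\tau\omega}\big|\le3\tau\omega^2$.
\end{lemma}
\begin{proof}
Write $1=\ip pp=\ip{(1+r\rho\zeta_0J)u(\zeta_0)}{(1+r\rho\zeta J)u(\zeta)}$ and subtract $\ip{\Phi(\zeta_0)}{\Phi(\zeta)}$. The terms with a single $J$ cancel, and we get
\[
1-\ip{\Phi(\zeta_0)}{\Phi(\zeta)}=(1-r^2)(1-\overline{\zeta_0}\,\zeta)\ip{u(\zeta_0)}{u(\zeta)} .
\]
The case $\zeta_0=\zeta=e^{\ii\omega}$ is the first claim. Now let $\zeta_0=1$ and $\zeta=e^{\ii\omega}$ with $|\omega|\le1/2$. We have
\[
u(\zeta)-u(1)=r\rho(1-\zeta)(1+r\rho\zeta J)^{-1}Ju(1).
\]
On the span of $\varphi$ and $\varphi^\perp$ the eigenvalues of $J$ are $\pm\ii$, and $|1\pm\ii r\rho\zeta|\ge1-|\sin\omega|\ge1/2$. So $\|u(\zeta)-u(1)\|\le2\alpha|\omega|$. Since $(1-r^2)\alpha^2=\tau$, the number $\ip{\Phi(1)}{\Phi(\zeta)}$ is within $2\tau\omega^2$ of $1+\tau(\zeta-1)$. By Taylor's formula, the latter is within $(\tau+\tau^2)\omega^2/2\le\tau\omega^2$ of $e^{\ii\tau\omega}$.
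\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
\emph{The circuit.} Let $W$ be as in Algorithm~\ref{alg}, $L=\lceil\tau N\rceil$ and $T=L+W$. This $T$ satisfies the stated bound. Besides the registers and markers of the points of $\cZ$, we use one flag qubit for each $i\in[N]$, initially $\ket0$. We also use a position register with basis $\ket t$ for $0\le t<T$, and $\ket{i,\mathrm{rot}}$, $\ket{i,\mathrm{mark}}$ for $i\in[N]$. It starts in $\sum_tc_t\ket t$, where $c_t=\sqrt{2/W}\sin(\pi t/W)$ for $0\le t<W$ and $c_t=0$ otherwise. Note that $\sum_tc_t^2=1$ and $\sum_t(c_t-c_{t-1})^2=4\sin^2(\pi/2W)\le\pi^2/W^2$.

At position $\ket{i,\mathrm{rot}}$, a query applies $J$ to the register of $z_i$. At position $\ket{i,\mathrm{mark}}$, it flips the marker of $z_i$. On the tape it does nothing. This has the form~\eqref{eq:query}. The unitary $C_{t,i}$ acts on the position and on flag $i$. With $\ket{e_i}=\rho\ket{i,\mathrm{rot}}+\rho'\ket{i,\mathrm{mark}}$, it maps
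\[
\ket t\ket0\mapsto(r\ket t+r'\ket{e_i})\ket0,\qquad
\ket{i,\mathrm{rot}}\ket0\mapsto(r'\ket t-r\ket{e_i})\ket0,\qquad
\ket{i,\mathrm{mark}}\ket0\mapsto\ket t\ket1 .
\]
We complete it to a unitary on the span of these three states and $\ket t\ket1$, and let it be the identity elsewhere.

\emph{The output.} For the analysis, let the circuit run forever on an infinite tape. Let $\xi_{i,t}$ and $\eta_{i,t}$ be the components of the state along $\ket t$ and $\ket{e_i}$ just after $C_{t,i}$. Let $\xi_{0,t}$ be the initial component along $\ket t$, and put $\eta_{i,-1}=0$. By induction, the flags with index greater than $i$ are zero in $\xi_{i,t}$, and those with index at least $i$ are zero in $\eta_{i,t}$. So only the three displayed rules are ever used, and
\[
\eta_{i,t}=r'\xi_{i-1,t}-r\rho J_i\eta_{i,t-1},\qquad
\xi_{i,t}=r\xi_{i-1,t}+(r'\rho J_i+\rho'M_i)\eta_{i,t-1}.
\]
Here $J_i$ is $J$ on the register of $z_i$, and $M_i$ flips both the marker of $z_i$ and flag $i$. For the series $\Xi_i(\zeta)=\sum_t\xi_{i,t}\zeta^t$ this reads
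\[
\Xi_i(\zeta)=(r+\rho\zeta J_i+r'\rho'\zeta M_i)(1+r\rho\zeta J_i)^{-1}\,\Xi_{i-1}(\zeta).
\]
The examples are distinct, so different values of $i$ act on different registers. Omitting the points outside the sample, which are untouched, we obtain $\Xi_N(\zeta)=c(\zeta)\Phi(\zeta)^{\otimes N}$ with $c(\zeta)=\sum_tc_t\zeta^t$. By Parseval's identity, the sequence $(\xi_{N,t})_{t\ge0}$ has norm one.

\emph{The error.} Let $\zeta=e^{\ii\omega}$ with $|\omega|\le\pi$. We have $|x^N-y^N|\le N|x-y|$ in the unit disc. So for $|\omega|\le1/2$, Lemma~\ref{lem:delay} gives $\|\Phi(\zeta)^{\otimes N}-e^{\ii\tau N\omega}\Phi(1)^{\otimes N}\|^2\le6\tau N\omega^2$. Rounding $\tau N$ to $L$ adds at most $|\omega|$ to the distance. For $|\omega|>1/2$, any two unit vectors are within $4|\omega|$. In all cases,
\[
\big\|\Phi(\zeta)^{\otimes N}-\zeta^L\Phi(1)^{\otimes N}\big\|\le(\sqrt{6\tau N}+4)|\omega|\le\tfrac\pi2(\sqrt{6\tau N}+4)\,|1-\zeta| .
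\]
Multiply by $|c(\zeta)|$ and apply Parseval's identity. The distance from $\sum_t\ket t\xi_{N,t}$ to the ideal state $\sum_tc_{t-L}\ket t\otimes\Phi(1)^{\otimes N}$ is at most $\pi^2(\sqrt{6\tau N}+4)/(2W)\le\delta$.

The ideal state is supported on $t<T$, and tape cell $t$ is not touched after step $t$. Hence the actual state after $T$ steps has the same inner product with the ideal state as $\sum_t\ket t\xi_{N,t}$ has. All three are unit vectors, so the actual state is also within $\delta$ of the ideal one.

In the ideal state the points are independent. A point outside the sample gives $h(z)\sim P$. A point of the sample is unmarked with outcome $j$ with probability $v_j^2$. It is marked with probability $1-\|v\|^2=\sum_j(Q_j-v_j^2)$. Therefore it gives $h(z)\sim Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gen}}\label{app:gen}

Fix an integer $k\ge0$, and let $n=N+k$ and $G=\{N+1,\dots,n\}$. The examples indexed by $G$ are ghosts that the algorithm never sees. Let $\cL=L^2(\cD^n;\cK)$ be the space of $\cK$-valued functions of $n$ independent examples. The symmetric group $\Sym_{[n]}$ acts unitarily on $\cL$ by permuting the arguments. For $I\subseteq[n]$ and $j\notin I$, let
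\[
X_{j,I}=\sum_{i\in I}(i\ j),
\]
which is self-adjoint. We use three classical facts.
\begin{enumerate}
\item[(F1)] For any ordering $i_1,\dots,i_m$ of $I$, the Jucys--Murphy elements $X_{i_l,\{i_1,\dots,i_{l-1}\}}$ commute, and
\[
\Omega_I(\mu):=\prod_{l=1}^m\big(\mu+X_{i_l,\{i_1,\dots,i_{l-1}\}}\big)=\sum_{\pi\in\Sym_I}\mu^{\mathrm{cycles}(\pi)}\,\pi .
\]
So $\Omega_I(\mu)$ does not depend on the ordering and commutes with $\Sym_I$~\cite{jucys}.
\item[(F2)] In the irreducible representation with Young diagram $\lambda$, each eigenvalue of $X_{j,I}$ is the content (column minus row) of a box of $\lambda$~\cite{jucys,murphy}.
\item[(F3)] If that representation has a nonzero vector fixed by $\Sym_{I_1}\times\dots\times\Sym_{I_b}$, where $I_1,\dots,I_b$ partition $[n]$, then $\lambda$ has at most $b$ rows (Young's rule~\cite{sagan}).
\end{enumerate}
Let $\cL_m$ be the sum of the isotypic components of $\cL$ whose diagrams have at most $m+1$ rows. It is invariant under permutations, and by (F2) every $X_{j,I}$ is at least $-m$ on it. By (F3), $\cL_m$ contains every function that is symmetric within each block of some partition of $[n]$ into at most $m+1$ blocks.

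For $I\subseteq[N]$ define
\[
\Lambda_I(\mu)=\prod_{l=1}^k\big(\mu+X_{N+l,\;I\cup\{N+1,\dots,N+l-1\}}\big),\qquad\text{so that}\qquad\Omega_{I\cup G}(\mu)=\Omega_I(\mu)\Lambda_I(\mu).
\]
We write $\Lambda=\Lambda_{[N]}$. If $\mu>m$, all the operators $\Omega_I(\mu)$ and $\Lambda_I(\mu)$ are positive definite on $\cL_m$. Inverses denote Moore--Penrose inverses on $\cL$, which are true inverses on such an $\cL_m$.

\begin{lemma}\label{lem:compare}
Let $a\ge2$, $\mu=m+a$, $i\in[N]$ and $I=[N]\setminus\{i\}$. For $\xi\in\cL_m$:
\begin{enumerate}
\item[(a)] $\ip\xi{\Lambda_I(\mu)^{-1}\xi}\le\ip\xi{\Lambda(\mu-1)^{-1}\xi}$;
\item[(b)] if $\xi$ is fixed by $\Sym_G$, then $\ip\xi{\Lambda(\mu)^{-1}\xi}\le\frac a{a-1}\ip\xi{\Lambda_I(\mu)^{-1}\xi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on $\cL_m$.

(a) Let $X'_l$ be the element in the $l$-th factor of $\Lambda_I$. The corresponding element of $\Lambda$ is $X_l=X'_l+(i\ \ N+l)$. For $0\le j\le k$ put
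\[
H_j=\prod_{l\le j}(\mu+X_l')\prod_{l>j}(\mu-1+X_l).
\]
The factors of $H_j$ are positive definite. They commute by (F1), applied to the ordering $I$, $N+1,\dots,N+j$, $i$, $N+j+1,\dots,n$. Let $B$ be the product of the factors with $l\ne j$, which are common to $H_{j-1}$ and $H_j$. Then $B$ is positive definite and commutes with both $X_j$ and $X'_j$, hence with their difference. So
\[
H_j-H_{j-1}=B\,\big(1-(i\ \ N+j)\big)\succeq0 .
\]
Thus $\Lambda_I(\mu)=H_k\succeq H_0=\Lambda(\mu-1)\succ0$, and inversion reverses the order.

(b) Put $Y=X_{i,I}$, $Z=X_{i,G}$ and $V=\Omega_I(\mu)\Omega_{[n]}(\mu)^{-1}$. Placing $i$ last in (F1) gives $\Omega_{[N]}=(\mu+Y)\Omega_I$ and $\Omega_{[n]}=(\mu+Y+Z)\Omega_{I\cup G}$. Therefore
\[
\Lambda(\mu)^{-1}=(\mu+Y)V,\qquad\Lambda_I(\mu)^{-1}=(\mu+Y+Z)V .
\]
The operator $\Omega_{[n]}$ commutes with all permutations, and $\Sym_I$ commutes with $Y$, $Z$ and $\Sym_G$. So $V$ is positive definite and commutes with $Y$, $Z$ and $\Sym_G$. In particular $\eta=V^{1/2}\xi$ is fixed by $\Sym_G$.

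The identity and the transpositions in $Z$ represent the cosets of $\Sym_G$ in $\Sym_{G\cup\{i\}}$. Hence $(1+Z)\eta$ is $k+1$ times the orthogonal projection of $\eta$ onto the vectors fixed by $\Sym_{G\cup\{i\}}$. It follows that $\ip\eta{Z\eta}\ge-\|\eta\|^2$. Also $\ip\eta{(\mu+Y)\eta}\ge a\|\eta\|^2$. Together these give
\[
\ip\eta{(\mu+Y+Z)\eta}\ge(1-1/a)\ip\eta{(\mu+Y)\eta},
\]
which is (b).
\end{proof}

We write $x^{(k)}=x(x+1)\cdots(x+k-1)$. We regard the states of the algorithm as elements of $\cL$ that do not depend on the ghosts.

\begin{lemma}\label{lem:potential}
Let $\psi$ be the final state of a $T$-query algorithm. For every real $a\ge2$,
\[
\ip\psi{\Lambda(T+a)^{-1}\psi}\le\left(\frac a{a-1}\right)^T\frac1{(N+a)^{(k)}} .
\]
\end{lemma}
\begin{proof}
Let $\psi_t$ be the state after $t$ queries and let $\Gamma_t=\ip{\psi_t}{\Lambda(t+a)^{-1}\psi_t}$. Unitaries that do not depend on $S$ commute with permutations, so they do not change $\Gamma_t$. The function $\psi_0$ is constant, so $\Gamma_0=1/(N+a)^{(k)}$.

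Let $\xi_i$ and $\xi'_i=U_{i,z_i}\xi_i$ be the components with index $i$ just before and just after query $t+1$. By induction on $t$ and~\eqref{eq:query}, both are sums of functions of at most $t+1$ training examples. So both lie in $\cL_{t+1}$ and are fixed by $\Sym_G$. Let $\mu=t+1+a$ and $I=[N]\setminus\{i\}$. The operator $\Lambda_I(\mu)$ involves only permutations that fix $i$, so it commutes with the unitary $U_{i,z_i}$, and so does its inverse. By Lemma~\ref{lem:compare},
\[
\tfrac{a-1}a\ip{\xi_i'}{\Lambda(\mu)^{-1}\xi_i'}\le\ip{\xi_i'}{\Lambda_I(\mu)^{-1}\xi_i'}=\ip{\xi_i}{\Lambda_I(\mu)^{-1}\xi_i}\le\ip{\xi_i}{\Lambda(\mu-1)^{-1}\xi_i}.
\]
Permutations of the examples do not act on the index register, so summing over $i$ gives $\Gamma_{t+1}\le\frac a{a-1}\Gamma_t$.
\end{proof}

Call a pair of functions $f,g:\cZ\to[0,\infty)$ \emph{admissible} if $f$ vanishes wherever $g$ does, $\E_\cD f^2\le1$ and $\E_\cD[f^2/g]\le1$, with the convention $0/0=0$.

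\begin{lemma}\label{lem:tail}
Attach an admissible pair $(f_h,g_h)$ to each possible output $h$ of a $T$-query algorithm, $T\ge1$. Then
\[
\P\left[(\E_\cD f_h)^2-\frac1N\sum_{i=1}^Ng_h(z_i)>\frac TN+\Delta(\delta)\right]\le\delta .
\]
\end{lemma}
\begin{proof}
Put $a=1+(NT)^{1/3}\ge2$ and $\mu=T+a$, and define $y>0$ by $Ny^2=T/(a-1)+\ln(1/\delta)$. Then $a/N\le2(T/N^2)^{1/3}$ and $y\le(T/N^2)^{1/3}+\sqrt{\ln(1/\delta)/N}$, so $a/N+2y\le\Delta(\delta)$. With $b_h=(\E_\cD f_h)^2$, it suffices to bound the probability of the event
\[
\cE:\qquad\mu+\sum_{i=1}^Ng_h(z_i)<N(b_h-2y).
\]
We only consider outputs $h$ for which $\cE$ can occur, and we may assume that there is one. Dividing $f_h$ by its $L^2$ norm, and $g_h$ by the square of that norm, preserves admissibility and enlarges $\cE$. So we may assume $\E_\cD f_h^2=1$, and then $2y<b_h\le1$.

\emph{A test vector.} Let $\Pi_h$ be the projector of the final measurement for the output $h$. Let $\chi_h(S)=\Pi_h\psi(S)$ if $(h,S)\in\cE$, and $\chi_h(S)=0$ otherwise. Thus $\P[\cE]=\sum_h\|\chi_h\|^2$. Define
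\[
\phi=\sum_hb_h^{-k/2}\,\chi_h\otimes f_h^{\otimes k}\in\cL,
\]
where the last $k$ factors are functions of the ghosts. Then $\ip\phi\psi=\P[\cE]$. The event $\cE$ is symmetric in the training examples, and $\psi$ is a sum of functions of at most $T$ of them. So $\phi$ is a sum of functions that are symmetric within at most $T+2$ blocks: at most $T$ singletons, the other training examples, and the ghosts. Hence $\phi$ and $\psi$ lie in $\cL_{T+1}$, where $\Lambda(\mu)$ is positive definite. The Cauchy--Schwarz inequality and Lemma~\ref{lem:potential} give
\begin{equation}\label{eq:cs}
\P[\cE]^2\,(N+a)^{(k)}\le e^{T/(a-1)}\ip\phi{\Lambda(\mu)\phi}.
\end{equation}

\emph{Removing the ghosts.} Let $f\in L^2(\cD)$ be a unit vector, let $F_j$ be the projector onto $f$ in variable $j$, and let $D_f=F_1+\dots+F_N$. For all functions $\chi,\chi'$ of the training set,
\begin{equation}\label{eq:contract}
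\ip{\chi'\otimes f^{\otimes k}}{\Lambda(\mu)\,\chi\otimes f^{\otimes k}}=\ip{\chi'}{(\mu+D_f)^{(k)}\chi}.
\end{equation}
Indeed, only the last factor of $\Lambda(\mu)$ involves variable $n$. Contracting that variable with $f$ on both sides turns $(j\ n)$ into $F_j$. The last factor becomes $\mu+\sum_{j<n}F_j$, which sends $\chi\otimes f^{\otimes(k-1)}$ to $((\mu+D_f+k-1)\chi)\otimes f^{\otimes(k-1)}$. Induction on $k$ proves~\eqref{eq:contract}.

Different outputs give orthogonal ranges of $\Pi_h$, which $\Lambda(\mu)$ preserves. Insert~\eqref{eq:contract} in~\eqref{eq:cs}, multiply by $y^k/k!$ and sum over $k\ge0$. The binomial series $\sum_kx^{(k)}t^k/k!=(1-t)^{-x}$ converges because $y\le y/b_h<1/2$. With $s_h=y/(b_h-y)$, so that $1+s_h=(1-y/b_h)^{-1}$, we get
\[
\P[\cE]^2\,(1-y)^{-(N+a)}\le e^{T/(a-1)}\sum_h\ip{\chi_h}{(1+s_h)^{\mu+D_{f_h}}\chi_h}.
\]

\emph{Returning to the sample.} For an admissible pair and any $u\in L^2(\cD)$, the Cauchy--Schwarz inequality gives $|\E_\cD fu|^2\le\E_\cD\,g|u|^2$. So the projector onto $f$ is dominated by multiplication by $g$. Tensor products preserve inequalities between positive operators, hence
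\[
(1+s)^{D_f}=\prod_{i=1}^N(1+sF_i)\preceq\prod_{i=1}^N\big(1+sg(z_i)\big).
\]
On the support of $\chi_h$, the definition of $\cE$ gives
\[
(1+s_h)^\mu\prod_{i=1}^N\big(1+s_hg_h(z_i)\big)\le e^{Ns_h(b_h-2y)}\le e^{N(y-y^2)},
\]
because $s_h(b_h-2y)=y-y^2/(b_h-y)$ and $b_h\le1$. Finally $(1-y)^{N+a}\le e^{-Ny}$. Altogether $\P[\cE]^2\le e^{T/(a-1)-Ny^2}\,\P[\cE]=\delta\,\P[\cE]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Suppose that $\tau(P,Q)>c>0$, and let $\varphi,\alpha,\beta$ be as in Lemma~\ref{lem:kkt}. By that lemma, $\varphi_j>0$ implies $p_j>0$. Put $\tilde q=q+\kappa p$ and $\tilde\beta=\ip\varphi{\tilde q}$, with $\kappa>0$ so small that $\alpha^2-\tilde\beta^2>c$. Define $f_j=\varphi_j/p_j$ and $g_j=\tilde\beta\varphi_j/\tilde q_j$ where $\varphi_j>0$, and $f_j=g_j=0$ elsewhere. Then
\begin{equation}\label{eq:pair}
\sum_jP_jf_j^2=\sum_jP_j\frac{f_j^2}{g_j}=1,\qquad\Big(\sum_jP_jf_j\Big)^2-\sum_jQ_jg_j\ge\alpha^2-\tilde\beta^2>c .
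\end{equation}

(i) Let $\delta'=\delta/(N+1)^K$ and $c=T/N+\Delta(\delta')$. Fix one of the at most $(N+1)^K$ possible training laws $Q$. For each $h$ with $\tau(P_h,Q)>c$, apply~\eqref{eq:pair} to $(P_h,Q)$ and set $f_h(z)=f_{\sigma(h,z)}$ and $g_h(z)=g_{\sigma(h,z)}$. For the other outputs set $f_h=g_h=0$. These pairs are admissible. By Lemma~\ref{lem:tail}, the event that $Q_h=Q$ and $\tau(P_h,Q)>c$ has probability at most $\delta'$. A union bound over $Q$ concludes.

(ii) Let $c=T/N+\Delta(\delta)$. Call a sample bad for $h$ if $\hat R(h)<R(h)$ and $\tau(R(h),\hat R(h))>c$. If $h$ has no bad sample, set $f_h=g_h=0$. Otherwise let $\hat r$ be the largest training error of $h$ on a bad sample, and apply~\eqref{eq:pair} to $P=(R(h),1-R(h))$ and $Q=(\hat r,1-\hat r)$. By~\eqref{eq:angle} the angle of $\varphi$ is at least that of $p$, which is at least that of $\tilde q$. Hence $g_1\ge g_2$. Writing $\ell=\ell(h,z)$, set
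\[
f_h(z)=\ell f_1+(1-\ell)f_2,\qquad g_h(z)=\ell g_1+(1-\ell)g_2 .
\]
This pair is admissible by~\eqref{eq:pair} and the convexity of $f\mapsto f^2$ and $(f,g)\mapsto f^2/g$. We have $\E_\cD f_h=\sum_jP_jf_j$. On every bad sample, $\frac1N\sum_ig_h(z_i)\le\hat rg_1+(1-\hat r)g_2=\sum_jQ_jg_j$. So every bad sample realizes the event of Lemma~\ref{lem:tail}, which has probability at most $\delta$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:interp} and~\ref{cor:random} and of Theorem~\ref{th:curve}}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:interp}]
The upper bounds follow from Theorem~\ref{th:gen}(ii), since $\tau(R,0)=\sqrt R$ and
\[
(T/N^2)^{1/3}=(T/N)(N/T^2)^{1/3}\le\max\{T/N,\,N^{-1/2}\}.
\]
For tightness, let $\cD$ be uniform on the $N^3$ coordinate vectors of $\mathbb R^{N^3}$, all with label $+1$. A map from these points to two values is a hyperplane $w\in\{-1,1\}^{N^3}$, which errs where $w_j=-1$. Apply Theorem~\ref{th:alg} with $P=(R,1-R)$, $Q=(0,1)$, $\sqrt R=(1-T^{-1/8})T/N$ and error $T^{-1/4}$. For large $N$ it uses at most $T-T^{7/8}+44T^{3/4}\le T$ queries. With probability $1-o(1)$, the examples are distinct, $w$ fits them all, and its risk is $(1+o(1))R$ by concentration of the binomial law.

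By Lemma~\ref{lem:kkt} we have $\rho=1$, so no marking takes place. The eigenvalues of $J$ are $\pm\ii$. So, up to a phase and a fixed change of basis on every qubit, each query is a controlled sign flip on the coordinate of $w$ selected by $z_i$. That is one call to the controlled mistake oracle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Every classifier has risk $1-1/K$. The first claim follows from Theorem~\ref{th:gen}(ii) with $\delta=e^{-N\eta^2/16}$, for which $\Delta(\delta)<\eta$ when $N$ is large.

For the second, identify the labels with $\mathbb Z_K$. Let $P$ be uniform and let $Q$ be the point mass at $0$. Lemma~\ref{lem:kkt} gives $\tau=\sqrt{1-1/K}$, $v=q$ and $\rho=1$. Run Algorithm~\ref{alg} with one register for each input $x$. On the example $(x_i,y_i)$, let the query apply to the register of $x_i$ the conjugate of $J$ by the cyclic shift by $y_i$. Since $p$ is invariant under shifts, the proof of Theorem~\ref{th:alg} applies in the shifted bases. In the ideal state, the register of $x_i$ holds $\ket{y_i}$.
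\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curve}]
Write $\varepsilon=\varepsilon_\cC(N)$.

\emph{Lower bound.} Take a fitting algorithm with $T=\max\{1,T_\cC(N)\}$ queries. A classical learner that reads $S$ can sample from the output law of this algorithm conditioned on $\hat R(h)=0$. On a realizable distribution, its expected risk is at most $\frac32\E[R(h)\mathbf 1\{\hat R(h)=0\}]$. Integrating the tail bound of Corollary~\ref{cor:interp} gives $\varepsilon=O(T^2/N^2+1/N)$.

\emph{Upper bound.} Let $d=\lceil256(N\varepsilon+1)\rceil$. It suffices to use $O(\sqrt{Nd}\,\ln^2N)$ queries. If $d>N$, read the whole sample. Otherwise fix a learner with expected risk at most $\varepsilon+1/N$ from $N$ examples.

We first turn it into a learner that uses only $d$ examples from a realizable distribution $\cD$. Let $z$ be the first of them and let $\lambda=d/(16N)$. Use the other $d-1$ to simulate $N$ draws from the realizable distribution $\cD'$ that returns $z$ with probability $1-\lambda$ and a fresh example with probability $\lambda$. Run the learner on these draws. By Markov's inequality, we run out of examples with probability at most $1/16$. The risk under $\cD$ is at most $1/\lambda$ times the risk under $\cD'$. So the new learner has expected risk at most $1/16+(\varepsilon+1/N)/\lambda\le1/8$.

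Now fix a realizable sample and perform $M$ rounds. In each round, give $z_i$ the weight $2^{m_i}$, where $m_i$ counts the earlier classifiers that err on it. Draw $d$ independent examples with probabilities proportional to these weights, and run the new learner on them. Each round multiplies the expected total weight by at most $9/8$. If the plurality vote of the $M$ classifiers errs on some $z_i$, the final weight of $z_i$ is at least $2^{M/2}$. By Markov's inequality this has probability at most $N(9/8)^M2^{-M/2}$, which is below $1/10$ for some $M=O(\ln N)$.

A weight can be computed with one query. By~\cite[Theorem~1]{hamoudi}, for $d\le N$ and with probability at least $1-\delta$, one can draw $d$ independent indices from $N$ queried weights using $O(\sqrt{Nd}\,\ln(1/\delta))$ queries in expectation. Take $\delta=1/(10M)$. Reading the drawn examples costs $d\le\sqrt{Nd}$ further queries per round. Stop the algorithm if it exceeds ten times the resulting bound on its expected cost. It then fails with probability at most $3/10$ and makes $O(\sqrt{Nd}\,\ln^2N)$ queries.
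\end{proof}

\end{document}
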